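# Clustering Signals on Similar Graphs: Statistical and Computational Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods that cluster graph signals while learning several graphs often rely on the graphs being similar. Similarity leaves less to learn, but it also leaves less by which to tell the clusters apart. We determine the net effect. For two graphs on $p$ nodes, let $D$ be the symmetrized divergence between their smooth signal models, and let $\kappa$ be the expected number of unshared edges in their random spanning trees. Once $D$ exceeds a constant, $O(\rho^2\log p)$ signals suffice for clustering, where $\rho=\max\{1,\kappa/D\}$. This holds for any fixed number of connected weighted graphs with unknown means, without sparsity, conditioning or initialization assumptions. A matching lower bound holds at essentially every level of similarity, so the two effects cancel in the minimax sense. For any two graphs with zero-mean signals, semidefinite programming clusters from $\rho^4$ signals, up to logarithmic factors. The same holds for more graphs if they are spectrally comparable. Under a bipartite planted clique conjecture, the exponent four is optimal in polynomial time.**

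***Index Terms*—Graph signal clustering, graph Laplacian mixture, effective resistance, minimax lower bound, semidefinite programming.**

## I. Introduction

Heterogeneous graph signals are often modelled as a mixture in which each cluster is smooth on its own unknown graph [1]–[3]. The GRACGE method of Yuan, Soh, Yang, Guo and Quek [1] estimates the labels and the graphs together, using a fusion penalty to exploit what the graphs share.

One experiment in [1, Fig. 4] varies the fraction of shared edges. As it grows, joint graph estimation improves, while the baseline clustering methods eventually deteriorate. This suggests a question: *does similarity between the graphs raise or lower the number of signals needed to cluster them?* The analysis in [1] does not settle this. It assumes a good initialization and separated clusters, and its sample bound grows with the total number of edges, shared or not.

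We answer the question by measuring dissimilarity in two ways. The divergence $D$ measures the evidence that a signal carries about its label. The *private mass* $\kappa$ measures how much must be learned in order to use that evidence.

First, we show that the minimax sample complexity is governed by their ratio $\rho$ and is of order $\rho^2\log p$. The shared part of the graphs may be dense and ill-conditioned, and it is never estimated. For example, $O(\log p)$ signals suffice for unweighted graphs of bounded degree, whether they differ in a large constant number of edges or in all of them.

Second, we give a semidefinite program that needs no initialization and succeeds from about $\rho^4$ signals. An average-case reduction gives a matching conditional lower bound.

Section II reviews earlier work and Section III formulates the problem. Section IV gives the algorithms and Section V their guarantees. Section VI treats the shared-backbone model of [1], and Section VII concludes. The main proofs are in the Appendix.

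## II. Related Work

Graph Laplacian mixtures were fitted by EM in [2] and by alternating minimization in [3]. The guarantees in [1], like those for sparse Gaussian graphical mixtures in [4], are local and assume bounded spectra. A single Laplacian can be estimated in normalized Stein loss without sparsity [5], [6], and attractive graphical models can be selected without condition number bounds [7]. With known labels, sparse differences between precision matrices allow efficient classification [8]. To our knowledge, neither the private mass nor the minimax sample complexity of clustering Laplacian mixtures has been studied.

General separated Gaussians can be clustered from polynomially many samples in $p$ [9]. Lemma 1 follows the division made there into mean, spectral and Frobenius separation. Two Gaussians can be estimated entrywise from a number of samples logarithmic in $p$ [10], an idea we use in one case of Theorem 2. Quadratic gaps between statistical and computational sample sizes are known for sparse differences of *means* [11], [12] and for broad classes of sparse product mixtures [13].

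Several tools are borrowed. We combine Maurey's sampling argument [14] with sampling by effective resistance [15]. Our semidefinite program uses the entrywise $\ell_1$ relaxation of sparse PCA [16]. Theorem 4 adapts the Gaussianization of [17] and the rotations and three-point rejection kernels of [13].

*Notations:* $[a]_+=\max(a,0)$. The symbols $\dagger$, $\circ$ and $\preceq$ denote the pseudo-inverse, the entrywise product and the semidefinite order. For a distribution $P$, $\|q\|_P=(\mathbb E_Pq^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. Running times refer to real arithmetic.

## III. Preliminaries and Problem Formulation

### A. Graph Laplacian Mixtures

For a node pair $e=\{i,j\}$, let $b_e^\top x=x_i-x_j$. Consider $K\ge2$ distinct connected graphs with Laplacians $L_k=\sum_e w_k(e)b_eb_e^\top$, where $w_k(e)\ge0$. Put
$$\Sigma_k=L_k^\dagger,\qquad Y_k(e,f)=b_e^\top\Sigma_kb_f,\qquad R_k(e)=Y_k(e,e).$$
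Thus $R_k(e)$ is an effective resistance.

We observe independent signals $x_1,\dots,x_n$. The hidden label $z_a$ equals $k$ with probability $g_k$, and then $x_a\sim P_k=\mathcal N(\mu_k,\Sigma_k)$. We are given a number $g$ with $0<g\le\min_kg_k$, so $K\le1/g$.

### B. Divergence and Private Mass

Let $\Delta_{kl}=L_k-L_l$. The divergence is
$$D_{kl}=\sum_e\big(w_k(e)-w_l(e)\big)\big(R_l(e)-R_k(e)\big)=\operatorname{tr}(\Delta_{kl}\Sigma_k\Delta_{kl}\Sigma_l).\tag{1}$$
For equal means, it is twice the sum of the two Kullback–Leibler divergences. The private mass is
$$\kappa_{kl}=\sum_e\Big([w_k(e)-w_l(e)]_+R_k(e)+[w_l(e)-w_k(e)]_+R_l(e)\Big).\tag{2}$$

To interpret (2), split each edge into a shared edge of weight $\min\{w_k(e),w_l(e)\}$ and a parallel private edge. By Kirchhoff's formula, $\kappa_{kl}$ is the expected total number of private edges in weighted random spanning trees of the two graphs. It is at most $2(p-1)$, and at most the number of pairs on which the weights differ. Define
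$$D_{\min}=\min_{k\ne l}D_{kl},\qquad \rho=\max\Big\{1,\ \max_{k\ne l}\frac{\kappa_{kl}}{D_{kl}}\Big\}.$$

*Remark 1:* A small $\rho$ does not require a sparse difference. If $K=2$ and $L_2=2L_1$, then $\rho=1$ for every $L_1$.

### C. Problem Formulation

A clustering procedure decides, for each pair of signals, whether their labels agree. Its clustering error $\mathrm{CE}$ is the fraction of wrong decisions. Random guessing gives $\mathbb E\,\mathrm{CE}=1/2$. Pairwise decisions can be rounded to a partition in polynomial time while multiplying $\mathbb E\,\mathrm{CE}$ by at most four, using the 3-approximation for correlation clustering in [18].

## IV. The Algorithms

*1) Exhaustive Clustering:* Let $\mathcal Q_s$ consist of the functions $q(x)=\sum_e\phi_e(b_e^\top x)$ with at most $s$ nonzero terms, each $\phi_e$ being a polynomial of degree at most two. For a target error $\alpha\in(0,1)$, set
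$$\beta=\alpha g^2/4,\qquad \tau=(2C_0/\beta)^2,\qquad s=\lfloor c\beta^2n/\log(p/g)\rfloor,$$
where $c$ is small and $C_0$ is the constant in (F1) below.

Call a set of signals *mixed* if some $q\in\mathcal Q_s$ satisfies $|q|\le1$ on more than $\beta n$ of them and $|q|\ge\tau^2$ on more than $\beta n$ of them. Return a partition into as few unmixed sets as possible.

*2) Semidefinite Clustering:* Suppose the means are zero. Let $F(x)=((b_e^\top x)^2)_e$, and write $\|u\|_Z^2=u^\top Zu$. Under $P_k$, the vector $F$ has mean $R_k$ and covariance $2Y_k\circ Y_k$. The *pooled* second moments therefore bound the spread of *every* cluster. We maximize the distances between signals subject to such a bound.

Given training signals $x_1,\dots,x_{n'}$, let $\widehat Y_{ef}=\frac1{n'}\sum_a(b_e^\top x_a)(b_f^\top x_a)$ and solve
$$\begin{aligned}\underset{Z\succeq0}{\text{maximize}}\quad&\frac1{n'^2}\sum_{a,b}\min\{1,\|F(x_a)-F(x_b)\|_Z^2\}\\ \text{subject to}\quad&\sum_{e,f}Z_{ef}\widehat Y_{ef}^2\le\theta,\qquad\sum_{e,f}|Z_{ef}|\widehat Y_{ee}\widehat Y_{ff}\le\theta/\varepsilon.\end{aligned}\tag{3}$$
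This is a semidefinite program of size polynomial in $n$ and $p$.

> **Algorithm 1: Semidefinite Clustering.**
>
> **Input:** The signals, $g$, and an accuracy parameter $t\ge1$.
>
> 1. Set $\theta=cg^6/t^2$ and $\varepsilon=C\log(np)/\sqrt{gn}$, with $c$ small and $C$ large.
> 2. For each pair $a<b$, solve (3) on the other $n-2$ signals to additive accuracy $\sqrt\theta$, obtaining $\widehat Z$.
> 3. Declare $z_a=z_b$ if and only if $\|F(x_a)-F(x_b)\|_{\widehat Z}\le1/3$.

## V. Theoretical Guarantees

### A. Standard Facts

**(F1)** For Gaussian $P$, a polynomial $q$ of degree at most two with $\|q\|_P>0$, and $u>0$, we have $P(|q|\le u\|q\|_P)\le C_0\sqrt u$, where $C_0\ge1$ is absolute [19].

**(F2)** For such $q$ and $m\ge2$, $(\mathbb E_P|q|^m)^{1/m}\le m\|q\|_P$ [20, Ch. 5].

**(F3)** Over a class of events of VC dimension $V$, all empirical probabilities from $n$ samples are within $C\sqrt{(V+u)/n}$ of the true ones, with probability at least $1-e^{-u}$ [21, Ch. 8].

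**(F4)** If $\mathbb E\exp\sqrt{|\xi|}\le2$ and $u\ge1$, the average of $n$ independent copies of $\xi$ is within $C(\sqrt{u/n}+u^2/n)$ of its mean, with probability at least $1-2e^{-u}$ [22].

### B. Key Ingredients

The first lemma shows that about $\rho^2$ edges expose the difference between two clusters, however many edges actually differ.

*Lemma 1 (Sparse Witness):* Let $M\ge1$. If $D_{kl}\ge300M^4$ and $s\ge600M^4(1+2\kappa_{kl}/D_{kl})^2$, then, after possibly exchanging $k$ and $l$, some $q\in\mathcal Q_s$ satisfies $\|q\|_{P_l}>M\|q\|_{P_k}$.

*Proof:* See Appendix A. □

*Lemma 2 (Semidefinite Separation):* Suppose the means are zero, and let $\rho_*\ge1$ and $\sigma>0$ satisfy
$$\sum_e|w_k(e)-w_l(e)|R_i(e)\le\rho_*D_{kl},\qquad\operatorname{tr}(\Delta_{kl}\Sigma_i\Delta_{kl}\Sigma_j)\le\sigma^2D_{kl}^2\tag{4}$$
for all $i,j$ and $k\ne l$. There is $A_1=A_1(g)$ such that, if $\sigma\le1/(A_1t)$ and $n\ge A_1(t\rho_*)^4\log^2(np)$, Algorithm 1 decides each pair wrongly with probability at most $e^{-t}+n^{-3}$.

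*Proof:* See Appendix C. □

### C. Main Results

*Theorem 1 (Statistical Upper Bound):* For $\alpha\in(0,1)$ there is $A$, polynomial in $1/(\alpha g)$, with the following property. For arbitrary connected graphs and arbitrary means, if
$$D_{\min}\ge A\qquad\text{and}\qquad n\ge A\rho^2\log p,$$
then with probability at least $1-1/p$ exhaustive clustering returns exactly $K$ sets and has $\mathrm{CE}\le\alpha$.

*Proof:* See Appendix B. □

Some lower bound on $D_{\min}$ is necessary. With equal means and bounded divergence, the error stays bounded away from zero even when the graphs are known.

*Theorem 2 (Polynomial-Time Upper Bound):* Suppose the means are zero.

(i) Let $K=2$ and $\alpha\in(0,1)$. There are $A=A(\alpha,g)$ and a polynomial-time procedure with $\mathbb E\,\mathrm{CE}\le\alpha$ for every pair of connected graphs such that
$$D_{12}\ge A\qquad\text{and}\qquad n\ge A\rho^4\log^2(np).$$

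(ii) Let $K$ be arbitrary, with $L_k\preceq\Lambda L_l$ for all $k,l$. There is $A=A(g)$ such that Algorithm 1 has $\mathbb E\,\mathrm{CE}\le e^{-t}+n^{-3}$ whenever
$$D_{\min}\ge A(t\Lambda)^2\qquad\text{and}\qquad n\ge A(t\Lambda\rho)^4\log^2(np).$$
For $t=3\log n$, it recovers the partition exactly with probability at least $1-1/n$.

*Proof:* See Appendix D. □

*Remark 2:* The number $\Lambda$ compares the graphs with each other and does not restrict their individual condition numbers. After exact recovery, any graph estimator for labelled signals keeps its guarantee, with failure probability increased by at most $1/n$.

For the lower bounds, $\rho$ denotes a prescribed bound. Let $\mathcal C_p(\rho,D_0)$ be the class of zero-mean mixtures of two connected graphs with
$$g_1=g_2=\tfrac12,\qquad D_0\le D_{12}\le16D_0,\qquad\kappa_{12}\le\rho D_{12}.$$
The parameters $\rho$, $D_0\ge1$ and $n\ge2$ may depend on $p$, and $p\to\infty$.

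*Theorem 3 (Statistical Lower Bound):* Fix $\zeta\in(0,1)$. If $\rho\ge192/\zeta$, $\rho D_0\le p^{1-\zeta}$ and
$$n\le2^{-13}\zeta\rho^2\log p,$$
then every procedure has $\sup_{\mathcal C_p(\rho,D_0)}\mathbb E\,\mathrm{CE}\ge\frac12-o(1)$.

*Proof:* See Appendix E. □

The product $\rho D_0$ is the scale of the private mass, which never exceeds $2p$. Theorems 1 and 3 therefore give the same order $\rho^2\log p$ over almost the whole range of similarity. Scaling $D$ and $\kappa$ together neither helps nor hurts.

Our last result uses the $k$-part bipartite planted clique conjecture [13, Conj. 2.3] in the following form.

*Assumption 1:* Consider a matrix of independent fair bits with $p'$ columns and $r$ known blocks of $h$ rows. Under the alternative, choose one row from each block and $m$ columns uniformly at random, and set their intersection to one. If $rh$ and $p'$ are polynomially related, $r=o(\sqrt{rh})$ and $m=o(\sqrt{p'})$, then no randomized polynomial-time test has advantage bounded away from zero.

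*Theorem 4 (Computational Lower Bound):* Fix $\zeta\in(0,1/6)$ and $c>0$. Suppose $\rho\ge p^\zeta$, $\rho^2D_0\le p^{1/2-\zeta}$ and $n\le\rho^{4-\zeta}$. Under Assumption 1, no randomized polynomial-time procedure has $\sup_{\mathcal C_p(\rho,D_0)}\mathbb E\,\mathrm{CE}\le\frac12-c$ for all large $p$.

*Proof:* See Appendix F. □

## VI. The Shared-Backbone Model

The synthetic graphs of [1] consist of a common unweighted backbone and private unit edges. For such graphs the guarantee is explicit.

*Corollary 1:* Let the graphs be connected and unweighted, with degrees at most $d$. Suppose any two differ in at least $2Ad^2$ edges, with $A$ as in Theorem 1. Then $4Ad^4\log p$ signals suffice for the conclusion of that theorem. If every algebraic connectivity is at least $\gamma d$, then $16A\gamma^{-2}d^2\log p$ signals suffice.

*Proof:* Suppose graphs $k,l$ differ in $m$ edges. On $\mathbf 1^\perp$ we have $\Sigma_k,\Sigma_l\succeq I/(2d)$, so (1) gives $D_{kl}\ge\|\Delta_{kl}\|_F^2/(4d^2)\ge m/(2d^2)$. Each edge has resistance at most one in its own graph, so $\kappa_{kl}\le m$ and $\rho\le2d^2$. Under the second hypothesis all resistances are at most $2/(\gamma d)$, so $\rho\le4d/\gamma$. □

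Neither sample size depends on the fraction of shared edges. In comparison, the bound [1, Eq. (38)], which concerns the harder task of estimating all the graphs, is proportional to the total number of edges times $\log p$.

## VII. Conclusion

The minimax cost of clustering graph signals is set by the private mass per unit of divergence. It is quadratic in this ratio statistically and, under Assumption 1, quartic in polynomial time.

Three cases remain open. Theorem 3 stops short of private mass proportional to $p$. Theorem 4 covers only $\rho^2D_0\le p^{1/2-\zeta}$, and very dissimilar graphs may be computationally easier. Finally, our polynomial-time guarantees require zero means and, for $K\ge3$, spectral comparability or the more general condition (4).

## Appendix: Proofs of Main Results

### A. Proof of Lemma 1

Take $\{k,l\}=\{1,2\}$ and drop the pair subscripts. Write $\Delta=U_1-U_2$, where $U_1$ and $U_2$ are the Laplacians with weights $[w_1-w_2]_+$ and $[w_2-w_1]_+$. Then $0\preceq U_k\preceq L_k$. By (1) and (2),
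$$\sum_e|w_1(e)-w_2(e)|\big(R_1(e)+R_2(e)\big)=D+2\kappa=:W.\tag{5}$$

It suffices to find $q=\sum_e\phi_e(b_e^\top x)$, with any number of terms, such that
$$\|q\|_{P_2}^2>M^2\big(\|q\|_{P_1}^2+S^2/s\big),\qquad S=\sum_e\|\phi_e\|_{P_1}.\tag{6}$$
Indeed, sample $s$ pairs independently with probabilities $\pi_e=\|\phi_e\|_{P_1}/S$, and let $\tilde q\in\mathcal Q_s$ be the average of the corresponding $\phi_e/\pi_e$. Then $\mathbb E\|\tilde q\|_{P_1}^2\le\|q\|_{P_1}^2+S^2/s$ and $\mathbb E\|\tilde q\|_{P_2}^2\ge\|q\|_{P_2}^2$. Some outcome therefore proves the lemma.

Let $\lambda_i$ be the eigenvalues of $\Sigma_2L_1$ on $\mathbf 1^\perp$, so that $D=\sum_i(\lambda_i+\lambda_i^{-1}-2)$. Put $\lambda=\max_i\max\{\lambda_i,\lambda_i^{-1}\}$ and $h=\mu_2-\mu_1$. Comparing terms gives
$$\operatorname{tr}[(\Delta\Sigma_k)^2]\le\lambda D,\qquad k=1,2.\tag{7}$$

*Case 1: $\lambda\ge D/(32M^2)$.* After possibly exchanging the graphs, choose $v$ with $L_1v=\lambda L_2v$ and $v^\top L_1v=1$. Let $q=v^\top\Delta(x-\mu_1)$, expanded over edges. Since $\Delta v=(1-1/\lambda)L_1v$ and $\lambda\ge2$,
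$$\|q\|_{P_1}^2\le1,\qquad\|q\|_{P_2}^2\ge\lambda/4.\tag{8}$$
Cauchy–Schwarz gives $S^2\le v^\top(U_1+U_2)v\cdot W\le2W$. The hypotheses give $D>128M^4(1+2W/s)$, which implies (6).

*Case 2: $|h^\top\Delta h|\ge D/2$.* After possibly exchanging the graphs, $H=h^\top U_1h\ge D/2$. Let $q=h^\top U_1(x-\mu_1)$. Then $\|q\|_{P_1}^2\le H$ because $U_1\preceq L_1$. Also $\mathbb E_{P_2}q=H$ and $S^2\le HW$. Since $H>M^2(1+W/s)$, (6) holds.

*Case 3: neither case applies.* Let
$$q=\sum_e\big(w_1(e)-w_2(e)\big)\big[(b_e^\top(x-\mu_1))^2-R_1(e)\big].$$
Then $\mathbb E_{P_2}q=D+h^\top\Delta h\ge D/2$ and $S^2\le2W^2$. By (7), $\|q\|_{P_1}^2\le2\lambda D\le D^2/(16M^2)$. The right side of (6) is at most $D^2/16+D^2/300<D^2/4$. □

### B. Proof of Theorem 1

Fix $k$ and a set of $s$ node pairs. The events $\{z=k,\ |q(x)|\in I\}$, with $q$ supported on these pairs and $I$ an interval, have VC dimension $O(s)$. There are at most $Kp^{2s}$ such classes. By (F3) and the choice of $s$, with probability at least $1-1/p$ all their empirical probabilities are accurate to $\beta/2$. Assume this event.

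*True clusters are unmixed.* If $\|q\|_{P_k}\ge\tau$, then $P_k(|q|\le1)\le\beta/2$ by (F1). Otherwise $P_k(|q|\ge\tau^2)\le\tau^{-2}\le\beta/2$ by Markov's inequality. In either case, one of the two counts is at most $\beta n$. Hence the output has at most $K$ parts.

*No unmixed set has more than $2\beta n$ signals from each of two clusters.* For a suitable $A$, Lemma 1 applies with $M=\tau^4$. Scale its witness so that $\|q\|_{P_l}=\tau^3$ and $\|q\|_{P_k}<1/\tau$. By the same two inequalities, all but $\beta n$ signals of cluster $k$ have $|q|\le1$, and all but $\beta n$ signals of cluster $l$ have $|q|\ge\tau^2$. This proves the claim.

Every cluster has at least $(g-\beta/2)n>2K\beta n$ signals, so it places more than $2\beta n$ in some part. These parts are distinct, and there are thus exactly $K$ parts. At most $2K^2\beta n\le\alpha n/2$ signals are misplaced, which gives $\mathrm{CE}\le\alpha$. □

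### C. Proof of Lemma 2

For large $A_1$, the hypotheses imply
$$\sigma^2\le g^2\theta/8,\qquad\varepsilon\rho_*^2\le g^2\theta/8.\tag{9}$$
Fix the pair to be decided. Let $\hat g_k$ be the training frequency of cluster $k$, and let $\widehat Y_k$ be the analogue of $\widehat Y$ within that cluster. By Chernoff's bound and (F4), the following hold for all $k,e,f$ with probability at least $1-n^{-3}$:

- $\hat g_k\ge g/2$;
- $|\widehat Y_k(e,f)-Y_k(e,f)|\le\varepsilon\sqrt{R_k(e)R_k(f)}$;
- the average of $(F_e-R_k(e))(F_f-R_k(f))$ over cluster $k$ is within $\varepsilon R_k(e)R_k(f)$ of $2Y_k(e,f)^2$.

*Every feasible $Z$ makes the clusters small.* We have $\widehat Y\succeq(g/2)\widehat Y_k\succeq0$. By the Schur product theorem, $\langle Z,\widehat Y_k\circ\widehat Y_k\rangle\le4\theta/g^2$. Also $\widehat Y_{ee}\ge gR_k(e)/4$, so
$$\sum_{e,f}|Z_{ef}|R_k(e)R_k(f)\le16\theta/(g^2\varepsilon).$$
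The entries of $\widehat Y_k\circ\widehat Y_k$ and $Y_k\circ Y_k$ differ by at most $3\varepsilon R_k(e)R_k(f)$. It follows that both the expectation of $\|F-R_k\|_Z^2$ under $P_k$ and its training average over cluster $k$ are at most $v:=120\theta/g^2$.

*Some feasible $Z$ separates the centres.* Put $a^{kl}=2(w_k-w_l)/D_{kl}$ and $Z^*=\sum_{k<l}a^{kl}(a^{kl})^\top$. By (1), $\|R_k-R_l\|_{Z^*}\ge2$.

Let $\widetilde Y=\sum_j\hat g_jY_j$. Then $|\widehat Y_{ef}-\widetilde Y_{ef}|\le\varepsilon(\widetilde Y_{ee}\widetilde Y_{ff})^{1/2}$, and (4) gives
$$\sum_e|a^{kl}_e|\widetilde Y_{ee}\le2\rho_*,\qquad(a^{kl})^\top(\widetilde Y\circ\widetilde Y)a^{kl}\le4\sigma^2.$$
At $Z^*$, the two constraint functions in (3) are therefore at most $K^2(2\sigma^2+6\varepsilon\rho_*^2)$ and $8K^2\rho_*^2$. By (9), $Z^*$ is feasible.

*The solution separates the centres.* The function $u\mapsto\min\{1,u^2\}$ is 2-Lipschitz. For every feasible $Z$, the objective is thus within $4\sqrt v$ of
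$$\sum_{k\ne l}\hat g_k\hat g_l\min\{1,\|R_k-R_l\|_Z^2\}.$$
Comparing $\widehat Z$ with $Z^*$ gives
$$\sum_{k\ne l}\hat g_k\hat g_l\big[1-\|R_k-R_l\|_{\widehat Z}^2\big]_+\le9\sqrt v.$$
Since $v=120cg^4/t^2$, all centre distances are at least $0.7$ when $c$ is small.

*The held-out signals lie near their centres.* For a fresh $x\sim P_k$, put $r=\|F(x)-R_k\|_{\widehat Z}$. Then $r^2$ is a sum of squares of quadratic polynomials. By (F2) and Minkowski's inequality, $(\mathbb Er^m)^{1/m}\le m\sqrt v$. Taking $m=t+1$ gives $\Pr(r\ge1/8)\le e^{-t-1}$ for small $c$. If both held-out signals have $r<1/8$, the threshold $1/3$ decides correctly. □

### D. Proof of Theorem 2

For (ii), comparability, (1) and (2) give (4) with $\rho_*=\Lambda\rho$ and $\sigma^2=\Lambda^2/D_{\min}$. Apply Lemma 2, with a union bound over pairs for exact recovery.

For (i), use the notation of Appendix A. By (1), (5) and (7), condition (4) holds with $\rho_*=3\rho$ and $\sigma^2=\lambda/D$. Put $t=\log(4/\alpha)$ and $\eta=(A_1t)^{-2}$. Algorithm 1 has error at most $\alpha/4+n^{-3}$ if $\lambda\le\eta D$. We add a preliminary step that handles $\lambda>\eta D$ and is harmless otherwise.

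Implicit constants below depend on $\alpha$ and $g$. We choose a small constant $\delta$, and then a large $A$. Hold out the pair to be decided, and divide the other signals into training and validation halves.

*Estimating the covariance difference.* Put $y_e=b_e^\top x/\widehat Y_{ee}^{1/2}$. Let $C_k$ be the covariance of $y$ under $P_k$, with this normalization held fixed. Set
$$\bar C=g_1C_1+g_2C_2,\qquad G=\sqrt{g_1g_2}\,(C_2-C_1).$$
By Wick's formula, the fourth cumulant tensor of the mixture is
$$T_{efe'f'}=G_{ef}G_{e'f'}+G_{ee'}G_{ff'}+G_{ef'}G_{fe'}.$$
By (F4), with probability at least $1-1/n$ the training estimates $\widehat C,\widehat T$ have entrywise error at most $\varepsilon'=O(\log(np)/\sqrt n)$, and $\widehat Y_{ee}\le2(R_1(e)+R_2(e))$. Increasing $A$ makes $\varepsilon'\rho^2$ as small as we wish. By (1) and (5), $\gamma:=\max_{e,f}|G_{ef}|=\Omega(1/\rho)$.

Choose $u$ to maximize $\widehat T(u,u,u,u)$ among half-sums and half-differences of two coordinate vectors. Since $T(u,u,u,u)=3(u^\top Gu)^2$, polarization gives $|u^\top Gu|\ge\gamma/3$. Set
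$$\hat a=\sqrt{\widehat T(u,u,u,u)/3},\qquad\hat v=\frac{\widehat T(u,u,u,\cdot)}{3\hat a},\qquad\widehat G=\frac{\widehat T(u,u,\cdot,\cdot)-2\hat v\hat v^\top}{\hat a}.$$
With exact cumulants these equal $|u^\top Gu|$, $\pm Gu$ and $\pm G$, whose entries are at most $\gamma$ in magnitude. Each of the three estimates therefore has entrywise error $O(\varepsilon'/\gamma)=O(\varepsilon'\rho)$.

*Constructing candidates.* Let $B=48\rho/(g\eta)$. For each sign, maximize $\langle\pm\widehat G,Z\rangle$ to accuracy $\varepsilon'$ subject to
$$Z\succeq0,\qquad\sum_{e,f}|Z_{ef}|\le B,\qquad|\langle\widehat C,Z\rangle-1|\le\varepsilon'B.$$
Each solution gives a candidate $Q=y^\top Zy$. An undefined or infeasible step gives no candidate.

Suppose $\lambda>\eta D$. Index the graphs as in (8), and write the linear function there as $\ell^\top y$. Cauchy–Schwarz gives $\|\ell\|_1^2\le4W$. Hence $Z^*=\ell\ell^\top/(\ell^\top\bar C\ell)$ is feasible, and $\langle C_1,Z^*\rangle\le4/(g\eta D)$. Since $G=\sqrt{g_1/g_2}\,(\bar C-C_1)$, the solution for the correct sign satisfies
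$$\mathbb E_{P_1}Q=O(1/D+\varepsilon'\rho^2)\le\delta,\qquad\mathbb E_{P_2}Q\ge1/2.\tag{10}$$

*Validation.* Accept a candidate if both $\{Q\le\delta^{1/2}\}$ and $\{Q\ge\delta^{1/4}\}$ have validation frequency at least $g/2$. All these frequencies are accurate to $g/4$ with probability $1-O(1/n)$. A candidate satisfying (10) is then accepted, by Markov's inequality and (F1).

Conversely, for any accepted candidate both events have mixture probability at least $g/4$. By (F1), one cluster has $\|Q\|_{P_k}=O(\delta^{1/2})$. By Markov's inequality, one has $\|Q\|_{P_l}=\Omega(\delta^{1/4})$. For small $\delta$ these clusters differ, and thresholding $Q$ at $\delta^{3/8}$ misclassifies a fresh signal with probability $O(\delta^{1/16})$.

Use this threshold if a candidate is accepted, and Algorithm 1 otherwise. For either range of $\lambda$, the error is at most $\alpha/4+O(\delta^{1/16}+1/n)\le\alpha$. □

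### E. Proof of Theorem 3

We draw the two graphs independently from a prior. Its edge weights are compensated so that the likelihood splits into independent regressions.

*The prior.* Put $\delta=32/\rho\le\zeta/6$ and
$$m=\lceil D_0/\delta^2\rceil,\qquad b=\min\{\lfloor p/3\rfloor,\lfloor\zeta/(3\delta^2)\rfloor\},\qquad N=b\lfloor p/(3b)\rfloor.$$
Let $d=\lceil m/N\rceil$ and $r=\lceil m/d\rceil$. For large $p$,
$$\tfrac p6\le N\le\tfrac p3,\quad r\le N,\quad m\le rd\le2m,\quad m\delta\le p^{1-\zeta},\quad d\delta\le\tfrac12,\quad d\le b,\quad d=o(N).$$

Take a root with value zero, $N$ anchor nodes in blocks of size $b$, and $r$ response nodes. Within each block, the anchors are Gaussian with precision $2I-\mathbf 1\mathbf 1^\top/b$, and the blocks are independent. The anchor covariance $\Sigma$ thus has blocks $\frac12(I+\mathbf 1\mathbf 1^\top/b)$.

For each response $v$, independently choose a uniform block and a uniform $d$-subset $S_v$ of it. Given these sets, a signal has
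$$x_v=\delta\sum_{u\in S_v}x_u+\xi_v,$$
with independent standard Gaussians $\xi_v$. All remaining nodes are independent standard Gaussians. The observed signal is $x$ minus its average, which carries the same information.

*The draws lie in the class.* Let $N_u$ count the sets containing $u$, and let $N_{uu'}$ count those containing both $u$ and $u'$. Expanding the Gaussian exponent gives a Laplacian form with the following weights.

| Edge | Weight |
|---|---|
| response $v$ to $u\in S_v$ | $\delta$ |
| response to root | $1-d\delta$ |
| anchor $u$ to root | $1-\delta(1-d\delta)N_u$ |
| anchors $u,u'$ in one block | $1/b-\delta^2N_{uu'}$ |
| remaining node to root | $1$ |

Suppose $N_u\le1/(2\delta)$ and $N_{uu'}\le1/(b\delta^2)$ throughout. Then all weights are nonnegative, all root weights are at least $1/2$, and all resistances are at most $4$.

The counts are binomial, with means at most $rd/N$ and $rd^2/(Nb)$. Both thresholds are at least $3/\zeta$, and each mean is at most $24p^{-\zeta}$ times its threshold. The binomial bound $\Pr(X\ge u)\le(e\,\mathbb EX/u)^u$ gives failure probability $O_\zeta(p^{-3})$ per count, and hence $o(1)$ overall.

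For two draws $(S_v)$ and $(S_v')$, the chain rule for KL divergence gives
$$D=2\delta^2\sum_v(\mathbf 1_{S_v}-\mathbf 1_{S'_v})^\top\Sigma(\mathbf 1_{S_v}-\mathbf 1_{S'_v}).$$
Here $I/2\preceq\Sigma\preceq I$ and $\mathbb E|S_v\cap S'_v|=d^2/N=o(d)$. With probability $1-o(1)$, therefore, $\delta^2rd\le D\le4\delta^2rd$, so $D_0\le D\le16D_0$.

Relative to $\delta=0$ in the table, each response changes the weights by at most $4d\delta$ in total. Thus $\kappa\le4\cdot8rd\delta\le\rho D$. It now suffices to bound the Bayes error under the unconditioned prior.

*One signal is almost independent of the others.* Let $\mathsf P_j$ be the joint law of $j$ signals sharing one draw from the prior. Let $I_j$ be the mutual information between one such signal and $j$ others. It is nondecreasing in $j$. Put $n_0=\lceil\zeta\log p/(8\delta^2)\rceil\ge n$. For any law $\mathsf Q$,
$$n_0I_{n_0}\le\sum_{j<2n_0}I_j=\mathrm{KL}(\mathsf P_{2n_0}\|\mathsf P_1^{\otimes2n_0})\le\mathrm{KL}(\mathsf P_{2n_0}\|\mathsf Q^{\otimes2n_0}).\tag{11}$$

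Let $\mathsf Q$ replace the responses by independent $\mathcal N(0,\nu)$ variables, where $\nu=1+\delta^2\mathbf 1_S^\top\Sigma\mathbf 1_S$ does not depend on $S$. Given the anchors, the data at different responses are independent under both laws. The right side of (11) is thus at most $r\log(1+\chi^2)$, where $\chi^2$ is the divergence for the anchors and one response.

By Mehler's formula, the one-signal likelihood ratios for $S$ and $S'$ have inner product $\sum_{j\ge0}\omega^j$ under $\mathsf Q$, where $\omega=\delta^2\mathbf 1_S^\top\Sigma\mathbf 1_{S'}/\nu\in[0,1/2]$. Hence
$$1+\chi^2=\mathbb E_{S,S'}(1-\omega)^{-2n_0}\le\mathbb Ee^{4n_0\omega}.$$

Put $a=2n_0\delta^2$, so that $e^{2a}\le ep^{\zeta/2}$. We have $\omega=0$ unless the sets share a block, which has probability $b/N$. Given that they do, $|S\cap S'|$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial [23]. The conditional expectation of $e^{4n_0\omega}$ is therefore at most $\exp(2e^ad^2/b)$. We claim that
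$$\log(1+\chi^2)\le4e^{2a}d^2/N.\tag{12}$$

- If there is one block, then $b=N$ and (12) is immediate.
- If there are several blocks and $d\ge2$, then $d\delta\le12p^{-\zeta}$ and $b\ge\zeta/(6\delta^2)$. So $2e^ad^2/b\le1$ for large $p$, and (12) follows from $e^u-1\le2u$ on $[0,1]$.
- If $d=1$, write $S=\{u\}$ and $S'=\{u'\}$. Convexity gives $e^{4n_0\omega}-1\le e^{2a}\Sigma_{uu'}$, and $\mathbb E\Sigma_{uu'}=1/N$.

Since $1/n_0\le\delta^2$ and $rd^2\delta^2\le p^{1-\zeta}$, (11) and (12) give $I_{n_0}=O(p^{-\zeta/2})$.

*Conclusion.* Fix a pair of signals, and reveal all labels except that of one member of the pair. Deciding the pair now amounts to guessing that label. Under either value, Pinsker's inequality puts the data within total variation $\sqrt{I_{n_0}/2}$ of the same law, in which that signal is an independent draw from $\mathsf P_1$. The error probability is at least $1/2-\sqrt{I_{n_0}/2}$. □

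### F. Proof of Theorem 4

Put $\delta=1/(2\rho)$ and $m=\lceil D_0\rho^2\rceil$. For a set $T$ of $m$ leaves and $z=\pm1$, take the star on $p$ nodes with weight $1/(1+z\delta)$ on $T$ and weight one elsewhere. These two stars have
$$D=\frac{4m\delta^2}{1-\delta^2},\qquad\kappa=\frac{2m\delta}{1+\delta},$$
so their mixture lies in $\mathcal C_p(\rho,D_0)$. Given $z$, the leaf-minus-root differences are independent centred Gaussians, with variance $1+z\delta$ on $T$ and one elsewhere.

Take an instance of Assumption 1 with $p'=p-1$, $r=\lceil\rho^{2-\zeta/2}\rceil$, and $h$ the largest power of two not exceeding $\rho^{2-\zeta/4}$. Its conditions hold, and $rh\ge n$ for large $p$. Let $T$ be the planted columns.

*Step 1: Bits to Gaussians.* Let $\varphi_u$ be the density of $\mathcal N(u,1)$, and put $u_0=1/\log p$. Replace each one by a draw from $\varphi_{u_0}$, and each zero by a draw from the normalized density $[2\varphi_0-\varphi_{u_0}]_+$. A fair bit becomes $\mathcal N(0,1)$ up to total variation $O(e^{-c\log^2p})$.

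*Step 2: Creating labels.* Multiply each block by $h^{-1/2}$ times a Hadamard matrix whose first row is all ones. Then multiply each row $a$ by an independent uniform sign $s_a$.

Up to the error in Step 1, under the alternative the rows are independent $\mathcal N(z_a\mu\mathbf 1_T,I)$ vectors, where $\mu=u_0/\sqrt h$. The labels $z_a$ are independent uniform signs, and $z_a=s_a$ for the first row of each block. Under the null, the matrix is independent of the signs $s_a$.

*Step 3: Means to variances.* Let $\psi_z$ be the density of $\mathcal N(0,1+z\delta)$, and define
$$k(\cdot\mid y)=\psi_0+\frac{\sqrt e\sin y}{\sin\mu}\cdot\frac{\psi_1-\psi_{-1}}2+\frac{1-\sqrt e\cos y}{1-\cos\mu}\cdot\frac{\psi_1+\psi_{-1}-2\psi_0}2.$$
For $y\sim\mathcal N(z\mu,1)$ and $z\in\{-1,0,1\}$, the two coefficients have means $z$ and $z^2$. Hence $\mathbb E\,k(\cdot\mid y)=\psi_z$.

We have $\delta/\mu\le p^{-\zeta^2/8}\log p$. Taylor expansion in $\delta$ therefore gives $k(x\mid y)=(1+o(1))\psi_0(x)$, uniformly in $y$ and in $|x|\le\log p$. Outside this interval, $|k|$ has integral $O(\mu^{-2}e^{-c\log^2p})$. Replace each entry $y$ by a draw from $k(\cdot\mid y)$, restricted to this interval and normalized.

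All draws can be made by rejection sampling in polynomial time. Under the alternative, the result is within total variation $o(1)$ of independent samples from the star mixture.

*Step 4: The test.* Place the first rows $a,b$ of two blocks at a uniformly random pair of positions, and fill the other $n-2$ positions with further rows. Append a zero root coordinate, centre each row, and run the clustering procedure. Accept if its decision on this pair agrees with whether $s_a=s_b$.

The acceptance probability is $1/2+o(1)$ under the null, and at least $1-\sup\mathbb E\,\mathrm{CE}-o(1)$ under the alternative. A worst-case error of at most $1/2-c$ would contradict Assumption 1. □
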